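# Exact Limits of Convex Surrogates for Cardinality-Aware Set Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The cardinality-aware algorithms of Cortes, Mao, Mohri, Mohri and Zhong (2024) choose among nested prediction sets by learning one score per set. We determine how far the number of scores can be reduced. For every cardinality cost and every $d$, the smallest asymptotic excess error that a convex surrogate with $d$ outputs can guarantee is exactly that of the best *menu*, a fixed subfamily, of $d+1$ sets. Thus no convex loss, with any deterministic decoder, improves on discarding the other sets and running the existing algorithm. The proof combines covering dimension with Brouwer's fixed point theorem.

The worst case over all costs is $1/(d+1)$, and one quantile surrogate achieves it for all costs at once, which no fixed menu does. Menus also cease to be optimal when the $n$ labels are correctly ranked. For the cost $\lambda\ln k$, the number of outputs needed for excess error $\alpha$ is then of order $\sqrt{\lambda/\alpha}\,\ln(1+n\sqrt{\alpha/\lambda})$. For a linear cost, $\lceil\log_2 n\rceil$ outputs suffice for every $\alpha>0$.

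## 1 Introduction

A set predictor should return few labels on easy inputs and more on hard ones. Cortes et al. (2024) formalize this as a selection problem. A family of set predictors is given, typically the top-$k$ classifiers of a trained model, and a second model picks one of them for each input. It pays one unit if the true label is missed, plus a cost that increases with the size of the set. They introduce cost-sensitive surrogate losses for this problem and prove $\mathcal H$-consistency bounds for them.

These surrogates use one score per candidate set, and the accompanying experiments keep only a few cardinalities, such as $\{1,2,4,8\}$. Two savings therefore look possible. The quantity being predicted is a single ordered number, so few real outputs might be enough to locate it. Even with the same number of outputs, a decoder that can return every cardinality might beat one confined to a short list.

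We show that neither saving is possible in general. For every cost, the best guarantee available with $d$ outputs equals that of the best list of $d+1$ sets. This is an identity for each finite family, and it covers all convex losses and all deterministic decoders. We then study two natural changes to the problem under which fixed lists are far from optimal. In the first, one model must serve all costs, as when an accuracy–cardinality curve is traced. In the second, the underlying classifier ranks the labels correctly. We give matching upper and lower bounds for the first, and for the second with logarithmic cost.

The number of outputs needed for *exact* consistency is the convex calibration dimension of Ramaswamy and Agarwal (2016). Their lower bound, and its refinement by Finocchiaro et al. (2021), locate a large affine set of distributions with a common surrogate minimizer. That bound yields the zero-error case of our main theorem. Less is known at positive error. Struminsky et al. (2018) give guarantees for particular inconsistent surrogates, and Nueve et al. (2024) trade dimension against noise assumptions. Gopalan et al. (2024) bound the number of linear statistics needed to approximate a family of losses. Zhang (2026) constructs approximately consistent surrogates for the Jaccard loss and leaves matching lower bounds open. We are not aware of an earlier lower bound at positive error for the cardinality-aware loss.

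Our lower bounds are topological. Covering arguments have been used in learning theory for list replicability (Chase et al., 2023; Dixon et al., 2023), and the Borsuk–Ulam theorem is a standard tool for nonlinear widths (DeVore et al., 1989). The step that makes our main bound exact is a fixed point construction that extracts a menu from an arbitrary surrogate.

Section 2 sets up the problem and Section 3 describes two algorithms. Section 4 states the results, whose proofs are in Appendices A to E.

## 2 Cardinality selection with few outputs

### 2.1 Problem formulation

**Nested set predictors.** Let $\mathcal X$ be the input space and $\mathcal Y=[n]$ the label space. We are given sets
$$\emptyset\neq g_1(x)\subsetneq g_2(x)\subsetneq\dots\subsetneq g_K(x)\subseteq\mathcal Y$$
whose cardinalities do not depend on $x$. Top-$k$ classifiers are the main example. Our arguments are conditional on $x$, so for threshold-based predictors they apply to the distinct sets at each input. The *rank* $\rho(x,y)$ is the least $k$ with $y\in g_k(x)$, or $K+1$ if there is none.

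**Target loss.** Write $c_k=\lambda\,\mathrm{cost}(|g_k(x)|)$, where $\lambda>0$ and $0\le c_1\le\dots\le c_K$. The cardinality-aware loss of the index $k$ is
$$\ell(k,x,y)=1_{\rho(x,y)>k}+c_k .$$

### 2.2 Convex surrogates

**Definition 1.** A *convex surrogate with $d$ outputs* consists of a nonempty convex set $C\subseteq\mathbb R^d$, a loss $\tilde\ell\colon C\times\mathcal X\times\mathcal Y\to\mathbb R_+$ that is convex in its first argument, and a decoder $\mathrm{dec}\colon C\times\mathcal X\to[K]$.

All maps are measurable. The loss need not be smooth or attain its infimum, and the decoder is otherwise unrestricted. For a hypothesis $r\colon\mathcal X\to C$, let $\mathrm{Exc}_{\tilde\ell}(r)$ be its expected surrogate loss minus the infimum over all hypotheses. Let $\mathrm{Exc}_\ell(r)$ be the expected target loss of $x\mapsto\mathrm{dec}(r(x),x)$ minus that of the best selector $\mathcal X\to[K]$. We use the notion of approximate consistency in Zhang (2026).

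**Definition 2.** A surrogate is *$\alpha$-consistent* if, for every distribution and every sequence of hypotheses, $\mathrm{Exc}_{\tilde\ell}(r_i)\to0$ implies $\limsup_i\mathrm{Exc}_\ell(r_i)\le\alpha$.

The case $\alpha=0$ is Bayes-consistency. We write $\alpha_d$ for the infimum of the $\alpha$ achievable with $d$ outputs, and $d(\alpha)$ for the least number of outputs that achieves $\alpha$.

## 3 Cardinality selection algorithms

**Menu algorithm.** A *menu* is a nonempty set $S\subseteq[K]$. With $B=1+c_K$, the cost-sensitive logistic loss of Cortes et al. (2024) on $S$ is
$$\tilde\ell_S(u,x,y)=\sum_{k\in S}\Big(1-\frac{\ell(k,x,y)}{B}\Big)\ln\sum_{k'\in S}e^{u_{k'}-u_k}.$$
The decoder returns an index of largest score. Only differences of scores matter, so we fix one score at zero and use $|S|-1$ outputs.

**Quantile algorithm.** Let $\tau_i=i/(d+1)$. On $C=[1,K+1]^d$, apply the pinball loss (Koenker and Bassett, 1978) to the rank $\rho=\rho(x,y)$:
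$$\tilde\ell_{\rm q}(u,x,y)=\sum_{i=1}^d\big[\tau_i(\rho-u_i)_++(1-\tau_i)(u_i-\rho)_+\big].$$
To decode, set $k_0=1$ and let $k_i$ be an integer nearest to $u_i$. Among the $i\in\{0,\dots,d\}$ with $k_i\le K$, choose one that maximizes $\tau_i-c_{k_i}$, and return $k_i$. The cost enters only at this last step. Quantile vectors were used as coarse probability estimates in surrogate design by Agarwal and Agarwal (2015).

## 4 Theoretical guarantees and lower bounds

### 4.1 Preliminaries

Let $p$ be the conditional law of the rank at an input. Define
$$F_p(k)=\sum_{j\le k}p_j,\qquad U_p(k)=F_p(k)-c_k,\qquad \mathrm{Reg}(k,p)=\max_{j\in[K]}U_p(j)-U_p(k).$$
The conditional error of $k$ is $1-U_p(k)$, so $\mathrm{Exc}_\ell$ is the expectation of $\mathrm{Reg}$. Likewise, for the surrogates we construct, $\mathrm{Exc}_{\tilde\ell}$ is the expectation of the conditional surrogate regret. We omit the subscript $p$ when it is clear.

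The *radius* of a menu is the most that one can lose by being confined to it:
$$\mathrm{rad}(S)=\max_p\min_{k\in S}\mathrm{Reg}(k,p).$$

**Lemma 3.** Let $D(j,k)=c_k-c_j+1_{k<j}$. Then $\mathrm{rad}(S)=\max_{j\in[K]}\min_{k\in S}D(j,k)$.

See Appendix A for the proof.

For logarithmic costs we need a counting function. Given $t\in(0,1]$, set $a_0=0$ and $a_{i+1}=\lfloor e^ta_i\rfloor+1$. Let $M(t)$ be the number of $i\ge1$ with $a_i\le n$. Appendix A also shows that
$$\tfrac12\Lambda(t)\le M(t)\le6\Lambda(t),\qquad\text{where }\ \Lambda(t)=\frac{\ln(1+nt)}{t}.\tag{1}$$

### 4.2 The exact trade-off for a fixed cost

**Theorem 4.** For every nested family, every cost and every $d\ge0$,
$$\alpha_d=\min\{\mathrm{rad}(S): S\subseteq[K],\ 1\le|S|\le d+1\}.$$
The value is attained by the menu algorithm on a minimizing $S$, which satisfies
$$\mathrm{Exc}_\ell(r)\le\alpha_d+2B\sqrt{\mathrm{Exc}_{\tilde\ell_S}(r)}$$
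for every distribution and every $r$.

The proof is in Appendix B. The lower bound uses only distributions concentrated on one input, where minimizability gaps vanish. It therefore applies to every hypothesis set whose outputs at that input fill $C$. If the costs are strictly increasing, the theorem gives $d(0)=|\{k:c_k-c_1<1\}|-1$. So the ordering of the sets saves no output at all for Bayes-consistency.

The proof first uses convexity to choose a near-minimizer of the surrogate continuously in $p$. Covering dimension then replaces the decoder by a continuous mixture of at most $d+1$ nearly optimal indices. An adversary answers this mixture by placing the true label one rank beyond each of its indices. This is the outbidding move of an all-pay auction (Baye et al., 1996). Brouwer's theorem gives a distribution that is the adversary's answer to its own mixture. We show that the indices in that mixture form a good menu for *every* distribution.

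**Corollary 5.** Consider top-$k$ classifiers with $k\in[K]$.

(a) If $c_k=k/K$, then $\alpha_d=\big(\lceil K/(d+1)\rceil-1\big)/K$.

(b) If $K=n$, $c_k=\lambda\ln k$, $2\lambda\ln(en)\le1$ and $0<\alpha\le\lambda$, then $d(\alpha)=M(\alpha/\lambda)-1$.

The proof is at the end of Appendix B. In (b), an optimal menu grows geometrically. For $\alpha/\lambda$ just below $\ln2$, it is $\{1,3,7,15,\dots,n\}$, close to the doubling sets that Cortes et al. use in their experiments.

Theorem 4 fails without nestedness. Take the $n$ singletons and the full label set, and let the latter cost $1/2$ more. A menu that omits a singleton has radius at least $1/2$. Yet this is the abstain loss, which has a Bayes-consistent convex surrogate with $\lceil\log_2n\rceil$ outputs (Ramaswamy et al., 2018).

### 4.3 One surrogate for all costs

Both the optimal menu and its training loss depend on $\lambda$. The next result removes this dependence at no cost in the worst case.

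**Theorem 6.** Let $d\ge1$.

(a) For every distribution and every $r$, the quantile algorithm satisfies, simultaneously for all costs,
$$\mathrm{Exc}_\ell(r)\le\frac1{d+1}+2\,\mathrm{Exc}_{\tilde\ell_{\rm q}}(r).$$

(b) The supremum of $\alpha_d$ over nested families and costs is $1/(d+1)$.

(c) For the costs $c_k=\lambda k$, every menu with at most $d+1$ elements has $\sup_{\lambda>0}\mathrm{rad}(S)\ge1-2K^{-1/d}$.

The proof is in Appendix C. By (b), the constant $1/(d+1)$ cannot be lowered even by a surrogate that knows the cost. By (c), when $K$ is large, any fixed menu of the same dimension loses almost a full unit for some $\lambda$.

### 4.4 Correctly ranked labels

The distributions behind Theorem 4 may favor a label that the classifier ranks low. The logistic loss is Bayes-consistent for every top-$k$ loss (Yang and Koyejo, 2020; Cortes et al., 2024), so it is natural to consider the case where the ranking has been learned perfectly.

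Take all top-$k$ classifiers, so that $K=n$, and let
$$\mathcal P^\downarrow=\{p:p_1\ge p_2\ge\dots\ge p_n\}.$$
Define $d^\downarrow(\alpha)$ like $d(\alpha)$, but require $\alpha$-consistency only for distributions whose rank law lies in $\mathcal P^\downarrow$ at every input.

**Theorem 7.** (a) Let $c_k=\lambda\ln k$ with $2\lambda\ln(en)\le1$. Let $0<\alpha\le\lambda/16$ and $s=\sqrt{\alpha/\lambda}$. Then
$$\tfrac18\Lambda(s)-3\ \le\ M(4s)-3\ \le\ d^\downarrow(\alpha)\ \le\ 14\,\Lambda(s).$$
In contrast, if a menu $S$ satisfies $\min_{k\in S}\mathrm{Reg}(k,p)\le\alpha$ for all $p\in\mathcal P^\downarrow$, then $|S|\ge\Lambda(s^2)/4$.

(b) If $c_k$ is convex in $k$, then $d^\downarrow(\alpha)\le\lceil\log_2n\rceil$ for every $\alpha>0$.

Appendix D proves the lower bounds and Appendix E the upper bounds. A correct ranking helps menus by at most a constant factor, while for general convex surrogates it replaces $\alpha/\lambda$ by its square root.

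The theorem also separates the two costs that Cortes et al. compare and find empirically almost interchangeable. For $\alpha\le\lambda/(16n^2)$ we have $e^{4s}<n/(n-1)$, and hence $M(4s)=n$. The logarithmic cost then needs at least $n-3$ outputs, while the linear cost needs at most $\lceil\log_2n\rceil$.

The lower bound in (a) perturbs a Zipf-type law, under which all cardinalities tie. The upper bounds simulate adaptive measurements of $p$ by a convex loss. These losses can be very badly conditioned, and we use them only to determine the dimension.

## 5 Conclusion

For a fixed cost and an arbitrary ranking, the cost-sensitive logistic algorithm on a well-chosen menu has the smallest asymptotic excess error of any convex surrogate with the same number of outputs. When one model must serve all costs, quantiles of the rank are optimal in the worst case. When the ranking is correct, the logarithmic cost allows a quadratic saving in the dependence on $1/\alpha$ and no more, while convex costs need only logarithmically many outputs.

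## Appendix A. Proofs of Lemma 3 and of (1)

**Proof of Lemma 3.** For all $p$, $j$ and $k$, we have $U_p(j)-U_p(k)\le D(j,k)$. Taking $j$ optimal for $p$ gives the upper bound on $\mathrm{rad}(S)$. If $p$ is the point mass $e_j$, equality holds for every $k$, so $\mathrm{Reg}(k,e_j)\ge D(j,k)$. This gives the lower bound. ∎

**Proof of (1).** Let $b=e^t-1\in[t,2t]$ and $M=M(t)\ge1$. The increment $a_{i+1}-a_i=\lfloor ba_i\rfloor+1$ lies between $(1+ba_i)/2$ and $1+ba_i$. By induction,
$$(1+b/2)^i\le1+ba_i\le e^{ti}.$$
Since $a_{M+1}>n$, we get $2Mt\ge(M+1)t\ge\ln(1+nt)$. Since $a_M\le n$, we get
$$Mt/3\le M\ln(1+t/2)\le\ln(1+2nt)\le2\ln(1+nt).\qquad∎$$

## Appendix B. Proofs of Theorem 4 and Corollary 5

Let $\Delta_K$ be the simplex of distributions on $[K]$. Fix an input $x$ and, for each $j\in[K]$, a label $y_j$ of rank $j$. Identify $p\in\Delta_K$ with the distribution that gives mass $p_j$ to $(x,y_j)$. Write $\mathrm{dec}(u)$ for $\mathrm{dec}(u,x)$.

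**Lemma 8.** Let $\mathcal P\subseteq\Delta_K$ be compact, and suppose that a convex surrogate is $\alpha$-consistent for every distribution in $\mathcal P$. For every $\beta>\alpha$, there is a continuous map $\Gamma\colon\mathcal P\to C$ such that $\mathrm{Reg}(\mathrm{dec}(\Gamma(p)),p)<\beta$ for all $p\in\mathcal P$.

**Proof.** Let $L(u,p)=\sum_jp_j\tilde\ell(u,x,y_j)$ and $L^*(p)=\inf_{u\in C}L(u,p)$. If $p^i\to p$, then $p^i\ge\theta_ip$ coordinatewise for some numbers $\theta_i\to1$. Since the loss is nonnegative,
$$L(u,p^i)\ge\theta_iL(u,p)\qquad\text{for all }u\in C.\tag{2}$$
Hence $L^*$ is lower semicontinuous. As an infimum of linear functions, it is also upper semicontinuous.

We claim that there is an $\epsilon>0$ such that, for all $u\in C$ and $p\in\mathcal P$,
$$L(u,p)-L^*(p)<\epsilon\quad\Longrightarrow\quad\mathrm{Reg}(\mathrm{dec}(u),p)<\beta.\tag{3}$$
Otherwise there are pairs $(u^i,p^i)$ with $L(u^i,p^i)-L^*(p^i)\to0$ and $\mathrm{Reg}(\mathrm{dec}(u^i),p^i)\ge\beta$. Pass to a subsequence along which $p^i\to p\in\mathcal P$ and $\mathrm{dec}(u^i)$ is a constant $k$. Then $\mathrm{Reg}(k,p)\ge\beta$. By (2) and the continuity of $L^*$, we also have $L(u^i,p)\to L^*(p)$. This contradicts $\alpha$-consistency at $p$.

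The sets $V_u=\{p\in\mathcal P:L(u,p)-L^*(p)<\epsilon\}$ form an open cover of $\mathcal P$. Choose a finite subcover $V_{u_1},\dots,V_{u_m}$ and a subordinate continuous partition of unity $\phi_1,\dots,\phi_m$. Put $\Gamma(p)=\sum_i\phi_i(p)u_i$. Convexity gives $L(\Gamma(p),p)-L^*(p)<\epsilon$, and (3) completes the proof. ∎

We use the fact that a compact set $Z\subseteq\mathbb R^d$ has covering dimension at most $d$ (Munkres, 2000, §50). That is, every open cover of $Z$ has an open refinement in which each point belongs to at most $d+1$ sets. For a finite cover $O_1,\dots,O_K$, assign each member of the refinement to one $O_k$ containing it, merge the members assigned to the same index, and take a partition of unity. This gives a continuous map $w\colon Z\to\Delta_K$ such that $w(u)$ has at most $d+1$ nonzero coordinates, and $w_k(u)>0$ only if $u\in O_k$.

**Lemma 9.** Let $\Gamma\colon\Delta_K\to\mathbb R^d$ be continuous. Suppose that some map $\mathrm{dec}$ satisfies $\mathrm{Reg}(\mathrm{dec}(\Gamma(p)),p)<\beta$ for all $p\in\Delta_K$. Then there is a menu $S$ with $|S|\le d+1$ and $\mathrm{rad}(S)<\beta$.

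**Proof.** Let $Z=\Gamma(\Delta_K)$ and
$$O_k=Z\setminus\Gamma\big(\{p:\mathrm{Reg}(k,p)\ge\beta\}\big).$$
The removed set is compact, so $O_k$ is open in $Z$. Every $u\in Z$ belongs to $O_{\mathrm{dec}(u)}$, so these sets cover $Z$. Let $w$ be as above.

Let $\sigma$ be the cyclic shift, with $\sigma(k)=k+1$ for $k<K$ and $\sigma(K)=1$. The map
$$T(p)=\sum_{k=1}^Kw_k(\Gamma(p))\,e_{\sigma(k)}$$
sends $\Delta_K$ continuously into itself. By Brouwer's theorem, it has a fixed point $p$. Put $S=\{k:w_k(\Gamma(p))>0\}$. Then $1\le|S|\le d+1$, and the support of $p$ is $\sigma(S)$. For $k\in S$ we have $\Gamma(p)\in O_k$, and hence $\mathrm{Reg}(k,p)<\beta$.

Fix $j\in[K]$. We find a $k\in S$ with $D(j,k)=U_p(j)-U_p(k)$.

**Case I: $j\le\max S$.** Let $k$ be the least element of $S$ with $k\ge j$. An atom of $p$ in $\{j+1,\dots,k\}$ would come from an element of $S$ in $\{j,\dots,k-1\}$, and there is none. Thus $F_p(j)=F_p(k)$, and $U_p(j)-U_p(k)=c_k-c_j=D(j,k)$.

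**Case II: $j>\max S$.** Let $k=\min S$. Here $K\notin S$, so all atoms of $p$ lie in $\{k+1,\dots,j\}$. Thus $F_p(j)-F_p(k)=1$, and $U_p(j)-U_p(k)=1+c_k-c_j=D(j,k)$.

In both cases $D(j,k)\le\mathrm{Reg}(k,p)<\beta$. Lemma 3 gives $\mathrm{rad}(S)<\beta$. ∎

**Proof of Theorem 4.** Suppose that a surrogate with $d$ outputs is $\alpha$-consistent. By Lemmas 8 and 9, the minimum radius of a menu of size at most $d+1$ is below every $\beta>\alpha$. It is therefore at most $\alpha$.

For the converse, we use the following result of Cortes et al. (2024, Section 4.3). For costs in $[0,1]$ and the family of all measurable scoring functions on an index set $S$, the excess cost over the best $S$-valued selector is at most twice the square root of the excess cost-sensitive logistic error. Apply this to $\ell/B$. The best $S$-valued selector has excess error at most $\mathrm{rad}(S)$, so
$$\mathrm{Exc}_\ell(r)\le\mathrm{rad}(S)+2B\sqrt{\mathrm{Exc}_{\tilde\ell_S}(r)}.$$
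If $|S|<d+1$, add unused outputs. ∎

**Proof of Corollary 5.** (a) Here $D(j,k)=((k-j)\bmod K)/K$. If the largest cyclic gap between consecutive elements of $S$ is $g$, then $\mathrm{rad}(S)=(g-1)/K$. The least possible value of $g$ is $\lceil K/(d+1)\rceil$.

(b) Let $t=\alpha/\lambda$. For $k<j$ we have $D(j,k)\ge1-\lambda\ln n>\alpha$. Hence $\mathrm{rad}(S)\le\alpha$ if and only if $S$ meets $[j,e^tj]$ for every $j\in[n]$. The $M(t)$ sets $[a_i,e^ta_i]\cap[n]$, $1\le i\le M(t)$, partition $[n]$. Thus $M(t)$ elements are necessary, and the largest elements of these sets suffice. ∎

## Appendix C. Proof of Theorem 6

(a) Fix the rank law $p$, with $F(0)=0$ and $F(K+1)=1$, and fix $u\in C$. For $i\in[d]$, let $R_i$ be the conditional regret of the $i$-th pinball term, and set
$$\epsilon_i^-=(\tau_i-F(k_i))_+,\qquad\epsilon_i^+=(F(k_i-1)-\tau_i)_+ .$$
The expectation of that term has slope $F(k)-\tau_i$ on $(k,k+1)$. If $\epsilon_i^->0$, then $k_i\le K$, and moving from $u_i$ to $k_i+1$ lowers it by at least $\epsilon_i^-/2$. If $\epsilon_i^+>0$, then $k_i\ge2$, and moving to $k_i-1$ lowers it by at least $\epsilon_i^+/2$. At most one of the two numbers is positive, so $\epsilon_i^-+\epsilon_i^+\le2R_i$. Set $\epsilon_0^-=\epsilon_{d+1}^+=0$.

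Let $i^*$ be the decoder's choice. Given $j\in[K]$, let $i\in\{0,\dots,d\}$ be the largest index with $k_i\le j$. Then $F(j)\le\tau_{i+1}+\epsilon_{i+1}^+$, because either $i=d$ or $j\le k_{i+1}-1$. Also $c_j\ge c_{k_i}$. Therefore
$$U(j)\le\tau_i-c_{k_i}+\frac1{d+1}+\epsilon_{i+1}^+\le\tau_{i^*}-c_{k_{i^*}}+\frac1{d+1}+\epsilon_{i+1}^+\le U(k_{i^*})+\frac1{d+1}+\epsilon_{i^*}^-+\epsilon_{i+1}^+ .$$
Thus $\mathrm{Reg}(k_{i^*},p)\le1/(d+1)+2\sum_iR_i$. Taking expectations proves (a).

(b) Part (a) gives $\alpha_d\le1/(d+1)$. Corollary 5(a) gives examples with $\alpha_d\ge1/(d+1)-1/K$ for every $K$.

(c) The claim is trivial for $K=1$. If $1\notin S$, take $j=1$ and $\lambda=1$ in Lemma 3. If $K\notin S$, take $j=K$ and let $\lambda\to0$. In both cases the supremum is at least $1$.

Otherwise, two consecutive elements $a<b$ of $S$ satisfy $b/a\ge K^{1/d}$. Take $j=a+1$ and $\lambda=1/(b-1)$. For $k\ge b$ we have $D(j,k)\ge\lambda(b-a-1)=1-\lambda a$. For $k\le a$ we also have $D(j,k)\ge1-\lambda a$. Finally, $\lambda a\le2a/b\le2K^{-1/d}$. ∎

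## Appendix D. Proofs of the lower bounds in Theorem 7

**Convex surrogates.** Let $t=2s\le1/2$. Take the sequence $(a_i)$ with parameter $2t$, and let $M=M(2t)$. We may assume that $M\ge4$. Since $a_{i+1}>e^{2t}a_i$, the $m=M-2$ windows
$$W_i=[e^{-t}a_i,\ e^ta_i],\qquad i=2,\dots,M-1,$$
are disjoint and contained in $[1,n]$.

Let $G(z)=1-\lambda\ln(n/z)$ on $[1,n]$, extended linearly to $[0,1]$ with $G(0)=0$. It is increasing and concave, because $1-\lambda\ln n\ge\lambda$. On $W_i$, let $H_i$ be the minimum of the tangents to $G$ at the two endpoints of $W_i$, minus $G$. Set $H_i=0$ elsewhere. Then $H_i\ge0$, and
$$H_i(a_i)=\lambda\min\{e^t-1-t,\ e^{-t}-1+t\}\ge\lambda t^2/3=4\alpha/3.$$

For $v\in\{0,1\}^m$, the function $G+\sum_iv_iH_i$ is obtained by replacing arcs of $G$ by tangents, so it is increasing and concave. Taking convex combinations, the same holds for all $v\in[0,1]^m$. Its values at $0$ and $n$ are $0$ and $1$. Its increments on the integers therefore define a distribution $p^v\in\mathcal P^\downarrow$, continuous in $v$, with
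$$U_{p^v}(k)=1-\lambda\ln n+\sum_iv_iH_i(k).$$

Suppose that $d\le m-2$ outputs suffice. Take $\Gamma$ from Lemma 8, with $\mathcal P=\mathcal P^\downarrow$ and $\beta=4\alpha/3$. On the $(m-2)$-dimensional sphere $\{\theta\in\mathbb R^m:\sum_i\theta_i=0,\ \|\theta\|_2=1\}$, define the continuous map $v(\theta)=\theta_+/\max_i\theta_i$. The Borsuk–Ulam theorem gives a $\theta$ with
$$\Gamma(p^{v(\theta)})=\Gamma(p^{v(-\theta)}).$$
Let $k$ be the index decoded from this point. It lies in at most one window, and $v(\theta)$ and $v(-\theta)$ have disjoint supports. So for one of these two vectors, $\sum_iv_iH_i(k)=0$. That vector has a coordinate equal to $1$, which gives $\mathrm{Reg}(k,p^v)\ge4\alpha/3=\beta$. This contradicts Lemma 8.

Hence $d^\downarrow(\alpha)\ge m-1=M(4s)-3$. By (1), $M(4s)\ge\Lambda(4s)/2\ge\Lambda(s)/8$.

**Menus.** Let $p$ be uniform on $[j]$. For $k\ge j$ we have $U(j)-U(k)=\lambda\ln(k/j)$. For $k<j$, put $z=\ln(j/k)\le\ln n$. Then
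$$U(j)-U(k)=1-e^{-z}-\lambda z\ge\frac z{1+z}-\lambda z\ge\lambda z .$$
So every $j\in[n]$ needs a $k\in S$ with $|\ln(k/j)|\le s^2$. The terms of the sequence $(a_i)$ with parameter $2s^2$ need distinct elements of $S$. Hence $|S|\ge M(2s^2)\ge\Lambda(s^2)/4$. ∎

## Appendix E. Proofs of the upper bounds in Theorem 7

### E.1 From adaptive queries to a convex loss

A *continuous procedure with $d$ queries* is a list of continuous functions $q_i\colon[0,1]^{i-1}\times[n]\to[0,1]$, $i\in[d]$. Its vector of answers $A(p)$ is defined recursively by
$$A_i(p)=\sum_{j=1}^np_j\,q_i\big(A_1(p),\dots,A_{i-1}(p);j\big).$$
Estimating one statistic given earlier ones is the idea of conditional elicitation (Emmer et al., 2015). We need the following approximate version, with a jointly convex loss.

**Lemma 10.** Suppose that some rule maps $A(p)$ to an index of regret less than $\alpha$, for every $p\in\mathcal P^\downarrow$. Then $d^\downarrow(\alpha)\le d$.

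**Proof.** We first show that, for every $\delta>0$, there are nonnegative polynomials $L(\cdot,j)$ with two properties. Their Hessians are positive definite on $[0,1]^d$, and for every $p$ the minimizer of $\sum_jp_jL(\cdot,j)$ on this cube is within $\delta$ of $A(p)$. Distances are in the maximum norm.

For $d=1$, take $L(u,j)=(u-q_1(j))^2$. For $d>1$, write points of the cube as $(u,v)$ with $v\in[0,1]$. Choose $\delta'\le\delta$ such that moving $u$ by at most $\delta'$ changes each $q_d(u;j)$ by at most $\delta/2$. Let $L'$ be given by induction for the first $d-1$ queries, with accuracy $\delta'/2$. By compactness, its Hessians are at least $\mu I$ for some $\mu>0$. Let $\tilde q_j$ be a polynomial within $\delta/2$ of $q_d(\cdot;j)$ and with values in $[0,1]$ on the cube, for example a Bernstein polynomial. Put
$$L(u,v,j)=L'(u,j)+\epsilon\,(v-\tilde q_j(u))^2 .$$
Its second derivative in the direction $(\xi,\zeta)$ is
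$$\xi^\top\big[\nabla^2L'-2\epsilon(v-\tilde q_j)\nabla^2\tilde q_j\big]\xi+2\epsilon\,(\zeta-\nabla\tilde q_j\cdot\xi)^2 .$$
For small $\epsilon>0$, the bracketed matrix is positive definite throughout the cube, and then so is the Hessian of $L$.

Let $(u,v)$ minimize the expectation of $L$ under $p$. The added term lies in $[0,\epsilon]$, so $u$ minimizes the expectation of $L'$ up to $\epsilon$. By strong convexity, it is within $\sqrt{2\epsilon/\mu}$ of the exact minimizer. For small $\epsilon$, it is therefore within $\delta'$ of $(A_1(p),\dots,A_{d-1}(p))$. Moreover $v=\sum_jp_j\tilde q_j(u)$, which is within $\delta$ of $A_d(p)$. This completes the induction.

We now define the decoder. Let $Z=A(\mathcal P^\downarrow)$ and
$$O_k=Z\setminus A\big(\{p\in\mathcal P^\downarrow:\mathrm{Reg}(k,p)\ge\alpha\}\big).$$
By hypothesis, these sets form an open cover of the compact set $Z$. By the Lebesgue number lemma, there is a $\delta>0$ such that every subset of $Z$ of diameter at most $4\delta$ lies in some $O_k$. Construct $L$ for this $\delta$, and use the surrogate loss $L(u,\rho(x,y))$ on $C=[0,1]^d$. Decode $u$ as the least $k$ such that $O_k$ contains all points of $Z$ within $2\delta$ of $u$.

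If $u$ is within $2\delta$ of $A(p)$, the decoded index has regret less than $\alpha$. Otherwise, $u$ is at least $\delta$ away from the surrogate minimizer. By strong convexity, its conditional surrogate regret is then at least a positive constant independent of $p$ and $u$. Since $\mathrm{Reg}$ is bounded, $\mathrm{Exc}_\ell\le\alpha+C_0\,\mathrm{Exc}_{\tilde\ell}$ for some finite $C_0$. ∎

Extend $F$ to $[0,n]$ by linear interpolation:
$$F(z)=\sum_jp_j\min\{1,(z-j+1)_+\}.$$
Its left derivative $f(z)=p_{\lceil z\rceil}$ is nonincreasing when $p\in\mathcal P^\downarrow$. If $z\le z'$ depend continuously on earlier answers, then $F(z)$ and $F(z')-F(z)$ are each a valid query. So is $f(z)$ for a fixed $z$.

### E.2 Logarithmic cost

Adaptive sampling is known to approximate a convex function at a quadratic rate (Rote, 1992). We use a two-round version in which the sampling points move continuously.

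Let $U(z)=F(z)-\lambda\ln z$ and $U^*=\max_{k\in[n]}U(k)$. The function $U$ is convex between consecutive integers. Hence an integer $k$ nearest to $z\in[1,n]$ satisfies
$$U^*-U(k)\le2\,(U^*-U(z)).\tag{4}$$

Let $t=s/2$ and $a=\lceil1/t\rceil$. If $n\le a$, query $F(1),\dots,F(n)$. In this case $ns\le3$, so $n\le3\Lambda(s)$ and Lemma 10 gives the bound. Assume from now on that $n>a$. Set
$$m=\lceil\ln(n/a)/t\rceil,\qquad t'=\ln(n/a)/m\le t,\qquad z_i=ae^{it'}\quad(0\le i\le m).$$

**First round.** Query $F(1),\dots,F(a)$, then $F(z_1),\dots,F(z_m)$, then $f(z_0),\dots,f(z_m)$. Compute
$$\phi_i=\min\{1,\ z_if(z_i)/\lambda\},\qquad\kappa_i=\max\{t,\ \phi_{i-1}-\phi_i+2t\}.$$
For $p\in\mathcal P^\downarrow$ and $z\in[z_{i-1},z_i]$, the monotonicity of $f$ gives
$$zf(z)/\lambda\ge e^{-t}\phi_i\ge\phi_i-t.\tag{5}$$
Taking $z=z_{i-1}$ shows that $\phi_{i-1}\ge\phi_i-t$. Hence $\kappa_i=\phi_{i-1}-\phi_i+2t$, and $\sum_{i=1}^m\kappa_i\le1+2tm$.

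**Second round.** Let $\nu$ be the measure on $[a,n]$ with density $\kappa_i/(t'z)$ on $[z_{i-1},z_i]$. Cut $[a,n]$ into $a+2m$ intervals of equal $\nu$-mass. Each has mass at most $(1+2tm)/(a+2m)\le t$. Query $F$ at the $a+2m-1$ interior cut points. These points depend continuously on the answers, because every $\kappa_i$ is continuous and at least $t$.

**Regret.** Let $k^*$ be optimal. We claim that $F$ was queried at a point $w$ with $U^*-U(w)\le\lambda t^2$. This is clear if $k^*\le a$.

Otherwise, let $k^*\in(z_{i-1},z_i]$, and let $w$ be the first point at or after $k^*$ where $F$ was queried. Then $w\le z_i$ and $\nu([k^*,w])\le t$, so $\kappa_i\ln(w/k^*)\le t^2$. From $U(k^*)\ge U(k^*-1)$ we get $f(k^*)\ge\lambda/k^*$, and therefore $\phi_{i-1}\ge z_{i-1}/k^*\ge1-t$. Together with (5), this gives $1-zf(z)/\lambda\le\kappa_i$ on $[k^*,w]$. Hence
$$U(k^*)-U(w)=\lambda\int_{k^*}^w\Big(1-\frac{zf(z)}\lambda\Big)\frac{dz}z\le\lambda\kappa_i\ln\frac w{k^*}\le\lambda t^2,$$
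as claimed. Among the points where $F$ was queried, choose one with the largest value of $U$, and round it to a nearest integer. By (4), the regret is at most $2\lambda t^2=\alpha/2$.

**Number of queries.** There are $2a+4m$ queries. Since $ns>2$, we have $\Lambda(s)\ge1/s\ge4$. Both $a$ and $m$ are at most $2\Lambda(s)+1$. The total is thus at most $12\Lambda(s)+6\le14\Lambda(s)$, and Lemma 10 applies. ∎

### E.3 Convex costs

The case $n=1$ is trivial. Interpolate $c$ linearly, so that $U=F-c$ is concave on $[1,n]$ and linear between integers. Let $d=\lceil\log_2n\rceil$. Choose $\gamma\in(0,1/2)$ so small that
$$h_d=(1/2+\gamma)^d(n-1)<1,$$
and let $\eta>0$.

Start with the interval $[1,n]$. Given the current interval $[l,l+h]$, set $z^\pm=l+(1/2\pm\gamma)h$. One query determines $\omega=U(z^+)-U(z^-)$. The next interval has length $(1/2+\gamma)h$ and left endpoint
$$l+(z^--l)\min\{1,\omega_+/\eta\}.$$
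It depends continuously on the answers, lies inside $[l,l+h]$, and contains $[z^-,z^+]$.

If $\omega\le0$, the new interval is $[l,z^+]$. If $\omega\ge\eta$, it is $[z^-,l+h]$. By concavity, the maximum of $U$ over the interval is unchanged in both cases. If $0<\omega<\eta$, concavity shows that points to the left of $z^-$ have value at most $U(z^-)$, and that points of $[z^+,l+h]$ have value at most $U(z^+)+\eta/\gamma$. So each step lowers the maximum by at most $\eta/\gamma$.

After $d$ steps, the interval has length $h_d$ and contains a point $z$ with $\max U-U(z)\le d\eta/\gamma$. Return an integer $k$ nearest to its midpoint. Then $|k-z|\le(1+h_d)/2<1$. Thus $z$ is a convex combination of $k$ and an adjacent integer, with weight at least $(1-h_d)/2$ on $k$. It follows that
$$\mathrm{Reg}(k,p)\le\frac{2d\eta}{\gamma(1-h_d)}.$$
This is less than $\alpha$ for small $\eta$, and Lemma 10 applies. ∎

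## Appendix F. Future work

Theorem 4 concerns deterministic decoders, and we do not know the exact value for randomized ones. We have no lower bound matching Theorem 7(b). It also remains open whether well-conditioned losses can attain the dimensions in Theorem 7.
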